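# Polynomial-time approximation algorithms for the α-permanent of a doubly nonnegative matrix, α ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract**

The α-permanent of a matrix is its permanent with an extra factor α for each cycle of the permutation. We give a fully polynomial randomised approximation scheme for it, for every real α ≥ 1 and every symmetric matrix that is both positive semidefinite and entrywise nonnegative. The bound on the number of arithmetic operations depends neither on α nor on the entries. Under the same assumptions, the associated random permutation can be sampled approximately in polynomial time.

Partition functions of ferromagnetic O(N) models are limits of such α-permanents. We deduce approximation schemes for them on all graphs. For real N ≥ 2 the running time is polynomial in the number of sites and the total coupling. For integer N ≥ 2 it can instead be made polynomial in the number of sites and N, uniformly in the temperature.

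The algorithms simulate the Metropolis chain generated by transpositions. For an m × m matrix of the above kind, with unit diagonal and entries at least μ, we show that its spectral gap is at least μ²/(2m⁴). The proof rests on an exact identity for sums over pairs of disjoint paths.

**Keywords:** α-permanent, permanental processes, random permutations, O(N) model, approximation algorithms, Markov chains, spectral gap.

**AMS subject classifications:** 15A15, 60J10, 68W20, 68W25, 82B20.

## 1 Summary

Our subject is a weighted count of permutations that arises in both statistics and statistical physics. Let $A$ be a real matrix indexed by a set $V$ of $m$ *points*. Its *α-permanent*, introduced by Vere-Jones [23], is

$$\operatorname{per}_\alpha A=\sum_X \alpha^{\operatorname{cyc}(X)}\prod_{p\in V}A_{p,X(p)},$$

where $X$ ranges over the permutations of $V$ and $\operatorname{cyc}(X)$ counts cycles, including fixed points. We call $A$ *doubly nonnegative* if it is symmetric, positive semidefinite and has no negative entry.

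Such matrices are common in applications. The correlation functions of a permanental point process are α-permanents of a covariance kernel [21, 17], and the Gaussian, exponential and Matérn kernels all give doubly nonnegative matrices. With a Gaussian kernel, $\operatorname{per}_\alpha A$ is also the partition function of spatial random permutations of a fixed point set with a constant cycle weight (see [2]).

For $\alpha=1$, Jerrum, Sinclair and Vigoda [12] gave a *fully polynomial randomised approximation scheme* (fpras) for all nonnegative matrices; see [5] for a much faster version. For other positive $\alpha$ the available methods are based on importance sampling [13, 10, 7], and come with no polynomial guarantee.

Our main result, Theorem 5, is an fpras for $\operatorname{per}_\alpha A$ for all doubly nonnegative $A$ and all real $\alpha\ge1$. We know of no earlier fpras for this class at any $\alpha>1$.

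The problem is closely tied to Jerrum and Sinclair's fpras for the ferromagnetic Ising model [11]. That model is the case $N=1$ of the O(N) model, whose spins are unit vectors in $\mathbb R^N$. The ferromagnetic O(N) partition function is a limit of $(N/2)$-permanents of special doubly nonnegative matrices. Our theorem therefore yields approximation schemes for every $N\ge2$ on every graph. These include the loop models with non-integer $N>2$, which have no spin representation of this kind.

For comparison, Miao [19] treats $N=2$ at every fixed temperature by a reduction to the permanent. For general $N$, rapid mixing has been proved at high temperature [1, 14]. The Lee–Yang theorem was recently extended to all $N$ [15, 22], but we do not use it.

We follow the overall plan of [11]. We mix into $A$ a proportion $\mu$ of the all-ones matrix, which plays the part of an external field. At $\mu=1$ the answer is explicit, and we lower $\mu$ in small steps, estimating successive ratios by sampling.

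The difficulty is to prove that the sampler mixes rapidly. The canonical paths of [11, 12] exchange pieces between two configurations, and require the product of the two weights to be nearly preserved. An exchange of arcs can alter the total number of cycles by a large amount, so this requirement fails when $\alpha\ne1$.

We instead reveal the permutation one arc at a time, and compare the resulting conditional distributions by signed flows. Decomposing the variance in this way follows [4, 6]. The device of passing a balanced signed demand down a tree of conditionings, while tracking a quadratic form, is modelled on work on common bases of matroids [20]. The new ingredient is a quadratic form adapted to cycle weights. It satisfies an exact recursion (Lemma 9), all of whose terms are nonnegative under our hypotheses.

Section 2 introduces the basic sums and relates them to spin systems. Section 3 derives the algorithms from a sampling theorem, which is proved in Section 4. Section 5 removes the dependence on temperature for integer $N\ge2$, and Section 6 discusses the hypotheses.

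## 2 The permutations-world and the spins-world

Until Section 6 we assume that $\alpha\ge1$ and that $A$ is doubly nonnegative. Write $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$.

If $A$ has a zero on its diagonal, then it has a zero row and $\operatorname{per}_\alpha A=0$. Otherwise, replacing $A_{pq}$ by $A_{pq}/\sqrt{A_{pp}A_{qq}}$ divides the weight of every permutation by $\prod_pA_{pp}$. We may therefore take $A$ to be *normalised*, meaning that its diagonal entries are 1. All its entries then lie in $[0,1]$.

Now let $J$ be a symmetric nonnegative matrix with zero diagonal, indexed by $n$ *sites*, and put $L=\sum_{i<j}J_{ij}$. The partition function of the ferromagnetic O(N) model is

$$\int\exp\Big(\sum_{i<j}J_{ij}\,S_i\cdot S_j\Big)\prod_i dS_i, \tag{1}$$

where $dS_i$ is the uniform probability measure on the unit sphere of $\mathbb R^N$. The inverse temperature is absorbed into $J$. Nonnegative external fields in a common direction are also covered: by rotation invariance they amount to couplings with one extra site.

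For a vector $k$ of $n$ nonnegative integers, put $|k|=\sum_ik_i$, and let $J[k]$ be obtained from $J$ by repeating row and column $i$ exactly $k_i$ times. Define

$$Z_\alpha(J)=\sum_k z_k,\qquad z_k=\frac{\operatorname{per}_\alpha J[k]}{\prod_i k_i!\,2^{k_i}(\alpha)_{k_i}}. \tag{2}$$

When $N=2\alpha$ is an integer, (2) equals (1). This is a form of the classical loop expansion [3], and can be checked as follows. Let $\xi_i$ be independent standard Gaussian vectors in $\mathbb R^N$. Vere-Jones's expansion [23] gives the identity of power series

$$\mathbf E\exp\Big(\sum_{i<j}J_{ij}\,\xi_i\cdot\xi_j\Big)=\det(I-J)^{-\alpha}=\sum_k\frac{\operatorname{per}_\alpha J[k]}{\prod_ik_i!}.$$

The term indexed by $k$ collects the contributions of degree $2k_i$ in each $\xi_i$. Replacing $\xi_i$ by a uniform unit vector divides that term by $\mathbf E|\xi_i|^{2k_i}=2^{k_i}(\alpha)_{k_i}$.

For other values of $\alpha$ we take (2) as the definition of the model with $N=2\alpha$. (Loop formulations with real $N$ are used, for example, in [9].)

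**Theorem 1** *Let $\alpha\ge1$ and let $M\ge\max(L,1)$ be an integer. Place $M$ points at each site. Put $A_{pq}=1$ if $p,q$ are at the same site, and $A_{pq}=J_{ij}/(2M)$ if they are at distinct sites $i,j$. Then $A$ is doubly nonnegative, the series (2) converges, and*

$$(1-2L^2/M)\,Z_\alpha(J)\ \le\ (\alpha)_M^{-n}\operatorname{per}_\alpha A\ \le\ Z_\alpha(J).$$

The proof uses two lemmas about a general normalised $A$, both of which are needed again later.

Choose unit vectors with Gram matrix $A$. We use the same letter for a point and its vector, so that $\langle p,q\rangle=A_{pq}$. Distinct points may carry the same vector. For a permutation $\sigma$ of a subset $U\subseteq V$, put

$$w(\sigma)=\alpha^{\operatorname{cyc}(\sigma)}\prod_{p\in U}A_{p,\sigma(p)}.$$

Let $P_U>0$ be the sum of these weights over all permutations of $U$. Thus $P_\varnothing=1$ and $P_V=\operatorname{per}_\alpha A$.

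A *path* in $U$ is a possibly empty sequence $\gamma=(p_1,\dots,p_l)$ of distinct points of $U$. For arbitrary vectors $x,y$ define

$$[x,\gamma,y]=\langle x,p_1\rangle\langle p_1,p_2\rangle\cdots\langle p_l,y\rangle,\qquad G_U(x,y)=\sum_\gamma[x,\gamma,y]\,P_{U\setminus\gamma},$$

with $[x,\varnothing,y]=\langle x,y\rangle$. Reversing paths shows that the bilinear form $G_U$ is symmetric. Splitting off the first point of a path, or the cycle through a given point, we find

$$G_U(x,y)=\langle x,y\rangle P_U+\sum_{v\in U}\langle x,v\rangle\,G_{U-v}(v,y), \tag{3}$$

$$P_U=\alpha\,G_{U-v}(v,v)\qquad(v\in U). \tag{4}$$

**Lemma 2** *For every $U\subseteq V$ and every vector $x$,*
$$0\le G_U(x,x)\le(|U|+1)\,|x|^2P_U.$$

**Lemma 3** *Suppose that each vector carried by a point is carried by at least $M\ge1$ points. Regarding the entries of $A$ as independent variables, we have $0\le\partial\ln P_V/\partial A_{pq}\le1/M$ for $p\ne q$.*

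**Proof of Theorem 1** The matrix $I+J/(2M)$ is diagonally dominant, and $A$ is obtained from it by repeating rows and columns. So $A$ is doubly nonnegative.

Given a permutation, set aside the cycles that stay within one site. Cut the other cycles into maximal runs of consecutive points at the same site. Suppose there are $k_i$ runs at site $i$. Numbering them in one of $k_i!$ ways and contracting each run gives a term of $(2M)^{-|k|}\operatorname{per}_\alpha J[k]$.

At site $i$ the $M$ points are arranged into $k_i$ numbered nonempty sequences and a set of cycles. These arrangements have total weight

$$M!\,[z^M]\Big(\frac z{1-z}\Big)^{k_i}(1-z)^{-\alpha}=M(M-1)\cdots(M-k_i+1)\frac{(\alpha)_M}{(\alpha)_{k_i}}.$$

Consequently

$$Z^{(M)}(J):=(\alpha)_M^{-n}\operatorname{per}_\alpha A=\sum_kz_k\rho_k,\qquad \rho_k=\prod_i\prod_{l=0}^{k_i-1}\Big(1-\frac lM\Big).$$

Here $\rho_k$ lies in $[0,1]$, increases to 1 with $M$, and is at least $1-\binom{|k|}2/M$.

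By Lemma 3, $\frac d{ds}\ln Z^{(M)}(sJ)\le L$ whenever $0\le sL\le M$. Letting $M\to\infty$, we obtain $Z_\alpha(J)\le e^L$, and $Z_\alpha(sJ)\le e^{(s-1)L}Z_\alpha(J)$ for $s\ge1$.

We may assume $L>0$. Take $s=1+2/L$ and use $s^{|k|}\ge\binom{|k|}2(2/L)^2$. This gives

$$\sum_kz_k\binom{|k|}2\le\frac{e^2}4L^2Z_\alpha(J)\le 2L^2Z_\alpha(J),$$

and the theorem follows. □

**Proof of Lemma 2** For $\alpha=1$ the argument is classical (see [16]). The permanent of the Gram matrix of $p_1,\dots,p_l$ is $l!\,\|\Pi t\|^2$, where $t=p_1\otimes\cdots\otimes p_l$ and $\Pi$ is the orthogonal projection onto symmetric tensors. The quantity $G_U(x,x)$ is the corresponding permanent with $x$ adjoined. Both bounds now follow from

$$\|\Pi(t\otimes x)\|=\|\Pi(\Pi t\otimes x)\|\le\|\Pi t\|\,|x|.$$

For general $\alpha$, split the weight of each cycle as $1+(\alpha-1)$. With superscripts indicating the cycle weight,

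$$P_U=\sum_{T\subseteq U}P^{(1)}_TP^{(\alpha-1)}_{U\setminus T},\qquad G_U=\sum_{T\subseteq U}G^{(1)}_TP^{(\alpha-1)}_{U\setminus T}.$$

The coefficients $P^{(\alpha-1)}_{U\setminus T}$ are nonnegative, so the bounds carry over. □

**Proof of Lemma 3** Put $U=V-p-q$. By Lemma 2 the form $G_U$ is positive semidefinite, so (4) gives

$$0\le\frac{\partial P_V}{\partial A_{pq}}=\alpha G_U(q,p)\le\frac\alpha2\big(G_U(p,p)+G_U(q,q)\big)=\frac12\big(P_{V-q}+P_{V-p}\big).$$

A permutation of $V-q$ extends to $V$, without loss of weight, in at least $M$ ways: make $q$ a fixed point, or insert it just after another point carrying the same vector. All these extensions are distinct. Hence $P_V\ge MP_{V-q}$, and likewise $P_V\ge MP_{V-p}$. □

## 3 Estimating the α-permanent

An fpras takes an instance and a number $\epsilon\in(0,1]$. With probability at least $3/4$ it returns a value within a factor $1+\epsilon$ of the answer, and its running time is polynomial in $\epsilon^{-1}$ and the instance size. As in [11], we count exact real operations, including elementary functions and biased coin tosses, at unit cost.

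We assume $m\ge2$, and write $\nu(X)=w(X)/P_V$ for the weighted distribution on permutations of $V$. A *generator with tolerance* $\delta$ outputs a permutation whose distribution is within variation distance $\delta$ of $\nu$. The following theorem is proved in Section 4.

**Theorem 4** *Let $\alpha\ge1$, and let $A$ be normalised and doubly nonnegative, with all entries at least $\mu>0$. There is a generator with tolerance $\delta$ that runs in time $\mathrm O\big(m^5\mu^{-2}(m\log m+\log\delta^{-1})\big)$.*

To apply it to an arbitrary normalised $A$, let $A(\mu)$ have entries $(1-\mu)A_{pq}+\mu$, for $0\le\mu\le1$. This matrix is normalised and doubly nonnegative. Its entries are at least $\mu$ and do not decrease with $\mu$.

Write $w_\mu$ for its weight function and $P(\mu)$ for its α-permanent. Then $P(1)=(\alpha)_m$, and Lemma 3 with $M=1$ gives

$$0\le\frac d{d\mu}\ln P(\mu)\le m^2. \tag{5}$$

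Put $\mu_k=k/m^2$ and $f_k=w_{\mu_{k-1}}/w_{\mu_k}$. The function $f_k$ takes values in $[0,1]$. Under the distribution defined by $A(\mu_k)$ its mean is $P(\mu_{k-1})/P(\mu_k)$, which is at least $1/e$ by (5). This leads to the following algorithm.

**Step 1.** Compute $d=\prod_pA_{pp}$. If $d=0$, output 0. Otherwise normalise $A$, and set $\xi=\epsilon/(20m^2)$ and $s=\lceil\xi^{-2}\ln(8m^2)\rceil$.

**Step 2.** For $k=1,\dots,m^2$, draw $s$ independent permutations from the generator for $A(\mu_k)$, with tolerance $\xi$. Let $Y_k$ be the average of $f_k$ over them.

**Step 3.** Output $d\,(\alpha)_m\prod_kY_k$.

**Theorem 5** *Steps 1–3 form an fpras for $\operatorname{per}_\alpha A$, for all real $\alpha\ge1$ and all doubly nonnegative $A$. The running time is $\mathrm O(\epsilon^{-2}m^{16}\log^2(m/\epsilon))$, with an absolute implied constant.*

**Proof** The bias of $Y_k$ is at most $\xi$. By Hoeffding's inequality, $Y_k$ differs from its mean by more than $\xi$ with probability at most $2e^{-2s\xi^2}\le1/(4m^2)$.

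So with probability at least $3/4$, every $Y_k$ has relative error at most $2e\xi<1/3$. Each $\ln Y_k$ then has error at most $10\xi$. The product of the true ratios is $P(0)/P(1)$, so the output is correct within a factor $e^{10m^2\xi}=e^{\epsilon/2}\le1+\epsilon$.

There are $m^2s$ calls to the generator, each with $\mu\ge m^{-2}$. Theorem 4 gives the time bound. □

**Corollary 6** *For all $\alpha\ge1$ and all doubly nonnegative $A$ with positive diagonal, there is a generator with tolerance $\delta$ that runs in time polynomial in $m$ and $\log\delta^{-1}$.*

**Proof** Normalise $A$. Make $t=\lceil3\ln(2/\delta)\rceil$ trials, each of which draws $X$ for $A(\mu_1)$ with tolerance $\delta/(2t)$ and accepts it with probability $f_1(X)$. Return the first accepted permutation, or the identity if there is none.

With exact draws, an accepted permutation has distribution $\nu$, and all trials fail with probability at most $(1-1/e)^t\le\delta/2$. The inexact draws add at most $\delta/2$ to the variation distance. □

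**Corollary 7** *For all real $\alpha\ge1$ and all ferromagnetic couplings $J$, the value $Z_\alpha(J)$ can be approximated within a factor $1+\epsilon$, with probability at least $3/4$, in time polynomial in $n$, $L$ and $\epsilon^{-1}$.*

**Proof** Apply Theorem 1 with $M=\lceil16(L+1)^2/\epsilon\rceil$, and Theorem 5 with accuracy $\epsilon/4$. Each contributes an error factor of at most $e^{\epsilon/4}$. □

## 4 An analysis of the permutations-world process

Throughout this section $A$ is normalised and doubly nonnegative, with entries at least $\mu>0$. One step of our Markov chain from a permutation $X$ is as follows.

1. With probability $1/2$, stay at $X$.
2. Otherwise choose a transposition $(p\,q)$ uniformly at random, and let $X'=(p\,q)\circ X$.
3. Move to $X'$ with probability $\min\{1,w(X')/w(X)\}$, and otherwise stay at $X$.

A step takes time $\mathrm O(m)$. The chain is irreducible and reversible with respect to $\nu$, and its eigenvalues are nonnegative.

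**Theorem 8** *For every $\alpha\ge1$, the spectral gap of this chain is at least $\mu^2/(2m^4)$.*

**Proof of Theorem 4** For a reversible chain with nonnegative eigenvalues and gap $\lambda$, the variation distance from equilibrium after $t$ steps from $X_0$ is at most $\nu(X_0)^{-1/2}e^{-\lambda t}$ (see [8]). Start at the identity. It has the largest weight, so $\nu(X_0)\ge1/m!$. Hence $\lceil2m^4\mu^{-2}(m\ln m+\ln\delta^{-1})\rceil$ steps suffice. □

The proof of Theorem 8 needs the analogue of $G_U$ for two paths:

$$W_U(x,y;x',y')=\sum_{\gamma,\gamma'}[x,\gamma,y]\,[x',\gamma',y']\,P_{U\setminus(\gamma\cup\gamma')}.$$

The sum is over ordered pairs of disjoint paths in $U$. Its value is unchanged by reversing either pair of arguments, or by exchanging the two pairs. As in (3),

$$W_U(x,y;x',y')=\langle x,y\rangle\,G_U(x',y')+\sum_{v\in U}\langle x,v\rangle\,W_{U-v}(v,y;x',y'). \tag{6}$$

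In a term of $G_U(x,y)$, a given point $v\in U$ lies either on a cycle or on the path. Therefore

$$G_U(x,y)=\alpha\,W_{U-v}(v,v;x,y)+W_{U-v}(x,v;v,y). \tag{7}$$

Fix a point $r\notin U$. For a point $u\notin U$, possibly equal to $r$, and an arbitrary vector $h$, define

$$Q_U(u,h)=(\alpha-1)\,W_U(u,r;h,h)-2\alpha\,W_U(u,h;r,h).$$

We say that $h$ is *balanced* for $(U,u)$ if $G_U(u,h)=0$. For any $h$ and any $v\in U$, put

$$\theta_v=\alpha\,G_{U-v}(v,h)/P_U,\qquad h_v=h-\theta_vv. \tag{8}$$

By (4), $h_v$ is balanced for $(U-v,v)$. Finally, put

$$C_v(h)=Q_{U-v}(v,h_v)+\theta_v^2\,G_U(r,v).$$

The next lemma is the centre of the argument.

**Lemma 9** (i) *For every vector $h$ and every $v\in U$,*
$$C_v(h)=Q_{U-v}(v,h)+2\theta_v\,G_U(r,h).$$

(ii) *If $h$ is balanced for $(U,u)$, then*
$$Q_U(u,h)=(\alpha-1)A_{ur}\,G_U(h,h)+\sum_{v\in U}A_{uv}\,C_v(h),$$
*and every term on the right is nonnegative.*

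**Proof** (i) Expand $Q_{U-v}(v,h-\theta v)$ in powers of $\theta$, writing $W$ for $W_{U-v}$. The coefficient of $\theta$ is

$$-2(\alpha-1)W(v,r;v,h)+2\alpha W(v,v;r,h)+2\alpha W(v,h;r,v).$$

By the symmetries of $W$ this equals $2\alpha W(v,v;r,h)+2W(r,v;v,h)$, which is $2G_U(r,h)$ by (7).

The coefficient of $\theta^2$ is $-(\alpha+1)W(v,v;r,v)$, which is $-G_U(r,v)$, again by (7). Setting $\theta=\theta_v$ gives (i).

(ii) Applying (6) to both terms of $Q_U$ gives

$$Q_U(u,h)=(\alpha-1)A_{ur}G_U(h,h)-2\alpha\langle u,h\rangle G_U(r,h)+\sum_vA_{uv}Q_{U-v}(v,h).$$

Substitute for $Q_{U-v}(v,h)$ from (i). By (3) and (8), the total coefficient of $-2G_U(r,h)$ is then

$$\alpha\langle u,h\rangle+\sum_vA_{uv}\theta_v=\alpha\,G_U(u,h)/P_U=0.$$

This proves the identity. Its first term is nonnegative by Lemma 2. Each $C_v(h)$ is nonnegative by induction on $|U|$, because $h_v$ is balanced and $G_U(r,v)\ge0$. □

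**Proof of Theorem 8** Let $f$ be a real function on permutations, with mean $\bar f$ under $\nu$. Put

$$\mathcal D=\sum_{\{X,X'\}}\min\{w(X),w(X')\}\,\big(f(X')-f(X)\big)^2,$$

where the sum is over unordered pairs that differ by a transposition. The Dirichlet form of the chain is $\mathcal D/(m(m-1)P_V)$. It therefore suffices to prove

$$\sum_Xw(X)\big(f(X)-\bar f\big)^2\le2m^2\mu^{-2}\,\mathcal D. \tag{9}$$

*Revealing a permutation.* Order the points. Write a permutation in cycle notation, starting each cycle at its least point and listing the cycles in increasing order of their least points. We reveal this expression from left to right.

A *history* $\omega$ consists of some completed cycles and a nonempty initial segment $(r,\dots,u)$ of the next cycle. Let $U$ be the set of unused points; all of them exceed $r$. The symbols $r,u,U$ will always refer to the history under discussion.

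The next move either closes the current cycle or appends a point $v\in U$. Appending $v$ gives a history $\omega v$. After a closure, a new cycle starts at the least unused point, if there is one.

Let $c_\omega$ be the product of the entries of $A$ along the revealed arcs, times a factor $\alpha$ for each cycle begun. Then $c_{\omega v}=c_\omega A_{uv}$.

To complete $\omega$, one appends a path $\gamma$ in $U$, closes the cycle, and chooses a permutation $\sigma$ of $U\setminus\gamma$. The result, written $\omega\gamma\cdot\sigma$, has weight $c_\omega[u,\gamma,r]\,w(\sigma)$. Define

$$F_\omega(h)=\sum_{\gamma,\sigma}[u,\gamma,h]\,w(\sigma)\,f(\omega\gamma\cdot\sigma),\qquad f^0_\omega=\frac1{P_U}\sum_\sigma w(\sigma)f(\omega\cdot\sigma),$$

where in the second sum $\sigma$ permutes all of $U$.

The completions of $\omega$ have total weight $c_\omega G_U(u,r)$, and the mean of $f$ over them is $\bar f_\omega=F_\omega(r)/G_U(u,r)$. The number $f^0_\omega$ is the mean given that the cycle closes at once.

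Composing $\omega\cdot\sigma$ with $(r\,v)$ opens the cycle of $\sigma$ through $v$ and appends it, starting at $v$, to the current cycle. Hence

$$F_{\omega v}(v)=\frac{P_U}\alpha f^0_\omega+\Delta_{\omega,v},$$

where

$$\Delta_{\omega,v}=\frac1\alpha\sum_\sigma w(\sigma)\Big(f\big((r\,v)\circ(\omega\cdot\sigma)\big)-f(\omega\cdot\sigma)\Big). \tag{10}$$

Since $F_{\omega v}$ is linear, (8) now gives, for every vector $h$,

$$F_{\omega v}(h)-G_{U-v}(v,h)f^0_\omega=F_{\omega v}(h_v)+\theta_v\Delta_{\omega,v}. \tag{11}$$

*Comparing conditional means.* Define recursively

$$D_\omega=\sum_{v\in U}A_{uv}D_{\omega,v},\qquad D_{\omega,v}=\frac{\Delta_{\omega,v}^2}{G_U(r,v)}+D_{\omega v}.$$

The denominators are positive, because $G_U(r,v)\ge A_{rv}P_U\ge\mu P_U$. We prove the following two inequalities together, by induction on $|U|$:

$$\big(F_{\omega v}(h)-G_{U-v}(v,h)f^0_\omega\big)^2\le C_v(h)\,D_{\omega,v}\quad\text{for all }h\text{ and all }v\in U, \tag{12}$$

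$$F_\omega(h)^2\le Q_U(u,h)\,D_\omega\quad\text{for all }h\text{ balanced for }(U,u). \tag{13}$$

The vector $h_v$ is balanced, so (13) for the history $\omega v$ gives $F_{\omega v}(h_v)^2\le Q_{U-v}(v,h_v)D_{\omega v}$. Applying the Cauchy–Schwarz inequality to the two terms on the right of (11) yields (12).

Next, splitting off the first point of $\gamma$ gives

$$F_\omega(h)=\langle u,h\rangle P_Uf^0_\omega+\sum_vA_{uv}F_{\omega v}(h).$$

If $h$ is balanced, subtract $G_U(u,h)f^0_\omega=0$ and use (3) to get

$$F_\omega(h)=\sum_vA_{uv}\big(F_{\omega v}(h)-G_{U-v}(v,h)f^0_\omega\big).$$

By (12) and Cauchy–Schwarz, $F_\omega(h)^2\le\big(\sum_vA_{uv}C_v(h)\big)D_\omega$. Lemma 9(ii) now gives (13). When $U$ is empty all the sums over $v$ vanish, which starts the induction.

We apply (12) with $h=r$. Put $g_v=G_{U-v}(v,r)>0$. The left side of (12) is then $g_v^2(\bar f_{\omega v}-f^0_\omega)^2$. Moreover

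$$Q_{U-v}(v,r)=-(\alpha+1)W_{U-v}(v,r;r,r)\le0.$$

So Lemma 9(i) and Lemma 2 give $C_v(r)\le2\theta_vG_U(r,r)\le2\alpha m\,g_v$. We conclude that

$$g_v\big(\bar f_{\omega v}-f^0_\omega\big)^2\le2\alpha m\,D_{\omega,v}. \tag{14}$$

*Summing over histories.* By the law of total variance, the left side of (9) is a sum of one contribution for each history $\omega$. This contribution is the sum, over the possible next moves, of the weight of the move times the squared difference between its conditional mean and $\bar f_\omega$.

Replacing $\bar f_\omega$ by $f^0_\omega$ can only increase the contribution, and it removes the term for closure. Appending $v$ has weight $c_\omega A_{uv}g_v$. By (14), the left side of (9) is therefore at most $2\alpha m\sum_\omega c_\omega D_\omega$.

Now unfold the recursion for $D_\omega$. Each history arises from at most $m$ histories by appending zero or more points. So the left side of (9) is at most

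$$2\alpha m^2\sum_{\omega,v}c_\omega A_{uv}\frac{\Delta_{\omega,v}^2}{G_U(r,v)}\ \le\ \frac{2m^2}\mu\sum_{\omega,v,\sigma}\frac{c_\omega A_{uv}w(\sigma)}\alpha\big(f(X')-f(X)\big)^2, \tag{15}$$

where $X=\omega\cdot\sigma$ and $X'=(r\,v)\circ X$. Here we applied Cauchy–Schwarz to (10) and used $G_U(r,v)\ge\mu P_U$.

With $p=\sigma^{-1}(v)$, we have

$$w(X)=c_\omega A_{ur}w(\sigma),\qquad w(X')=\frac{c_\omega A_{uv}w(\sigma)}\alpha\cdot\frac{A_{pr}}{A_{pv}}.$$

Both weights are at least $\mu\,c_\omega A_{uv}w(\sigma)/\alpha$.

Finally, each pair $\{X,X'\}$ occurs at most once in (15). Indeed, $X$ is the member with more cycles, and $X'X^{-1}=(r\,v)$ determines $r<v$. The history $\omega$ then lists the cycles of $X$ whose least point is at most $r$. Thus (15) is at most $2m^2\mu^{-2}\mathcal D$, which proves (9). □

**Remark** Theorem 4 concerns a matrix with entries at least $\mu$, and the algorithms run the chain only on such matrices. We make no mixing claim for the chain on a matrix with zero entries.

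## 5 Vector ferromagnets at low temperature

The time bound of Corollary 7 grows as the temperature falls. For integer $N$ this dependence can be removed, so that the guarantee is uniform in temperature, as it is for the Ising model in [11].

**Theorem 10** *For integer $N\ge2$ and nonnegative couplings $J$, the partition function (1) has an fpras whose running time is polynomial in $n$, $N$ and $\epsilon^{-1}$, independently of $J$.*

The reason is that very strong couplings act almost like Gaussian ones, so their effect is given by a determinant. Assume $n\ge2$, and put

$$H=\frac12\sum_{i<j}J_{ij}|S_i-S_j|^2,\qquad\tilde Z(J)=\int e^{-H}\prod_idS_i=e^{-L}Z_{N/2}(J),\qquad\Lambda=4n^2N.$$

In this section $\mathbf E$ denotes expectation under the density $e^{-H}/\tilde Z$. We need two lemmas, which are proved after the theorem.

**Lemma 11** $\mathbf E H^2\le\Lambda^2$.

**Lemma 12** *Suppose $J_{xy}\ge1$, and let $R$ be the effective resistance between sites $x$ and $y$ in the network with conductances $J$. Then*
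$$\big|\,\mathbf E|S_x-S_y|^2-(N-1)R\,\big|\le3\Lambda^2R^{3/2}.$$

**Proof of Theorem 10** Let $\tau(J)$ be the sum, over the maximal spanning forests of the graph of positive couplings, of the product of their couplings. It is a product of determinants, by the matrix-tree theorem.

Kirchhoff's formula gives $\partial\ln\tau/\partial J_{xy}=R$, and $R\le1/J_{xy}$. Also $\partial\ln\tilde Z/\partial J_{xy}=-\frac12\mathbf E|S_x-S_y|^2$. By Lemma 12, whenever $J_{xy}\ge1$,

$$\Big|\frac\partial{\partial J_{xy}}\ln\big(\tilde Z\,\tau^{(N-1)/2}\big)\Big|\le\frac32\Lambda^2J_{xy}^{-3/2}.$$

Set $K=(6n^2\Lambda^2/\epsilon)^2$ and $\hat J_{ij}=\min(J_{ij},K)$. Lower the couplings from $J$ to $\hat J$ one at a time. The logarithm above changes in total by at most $\binom n2\cdot3\Lambda^2K^{-1/2}\le\epsilon/4$. Thus

$$\tilde Z(\hat J)\,\big(\tau(\hat J)/\tau(J)\big)^{(N-1)/2}$$

is within a factor $e^{\epsilon/4}$ of $\tilde Z(J)$. The total coupling of $\hat J$ is at most $n^2K$, so Corollary 7 estimates $\tilde Z(\hat J)$ within a factor $1+\epsilon/4$ in the stated time. □

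**Proof of Lemma 11** Fix a unit vector $S_0$ and put $z(a)=\int e^{-a|S-S_0|^2/2}\,dS$. The angle $\vartheta$ between $S$ and $S_0$ has density proportional to $\sin^{N-2}\vartheta$, and $2\vartheta/\pi\le|S-S_0|\le\vartheta$.

Let $c\ge1$ and $\kappa=\pi\sqrt c/2$. Substituting $\vartheta=\kappa\vartheta'$ and using $\sin\kappa\vartheta'\le\kappa\sin\vartheta'$ gives $z(a)\le\kappa^{N-1}z(ca)$.

Let $T$ be a maximum weight spanning tree of the complete graph with weights $J$, and let $H_T$ be the part of $H$ belonging to its edges. Every edge on the tree path from $i$ to $j$ has coupling at least $J_{ij}$. By Cauchy–Schwarz, each term of $H$ is therefore at most $nH_T$. Hence $H_T\le H\le n^3H_T/2$.

Integrals over a tree factorise, so

$$\mathbf Ee^{H/2}=\frac{\tilde Z(J/2)}{\tilde Z(J)}\le\prod_{\{i,j\}\in T}\frac{z(J_{ij}/2)}{z(n^3J_{ij}/2)}\le\Big(\frac\pi2n^{3/2}\Big)^{nN}\le e^{n^2N}.$$

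Thus $\Pr(H>2n^2N+t)\le e^{-t/2}$, and $(\mathbf EH^2)^{1/2}\le2n^2N+\sqrt8\le\Lambda$. □

**Proof of Lemma 12** Let $\phi$ be the potential of the unit current from $x$ to $y$, with $\phi_x=R$, $\phi_y=0$, and $\phi=0$ outside their component. The currents $I_{ij}=J_{ij}(\phi_i-\phi_j)$ satisfy $|I_{ij}|\le RJ_{ij}$ and $\sum I_{ij}^2/J_{ij}=R$, the sum being over edges.

For coordinates $k<l$, write $(S\wedge S')^{kl}=S^kS'^l-S^lS'^k$. Rotate each spin $S_i$ in the $(k,l)$-plane at angular speed $\phi_i$. This preserves the uniform measure. The resulting rates of change are

$$\dot H=-\sum_{i<j}I_{ij}(S_i\wedge S_j)^{kl},\qquad \frac d{dt}(S_x\wedge S_y)^{kl}=-R\,(S_x^kS_y^k+S_x^lS_y^l).$$

Differentiate the invariant integral of $(S_x\wedge S_y)^{kl}e^{-H}$, and sum over $k<l$. We obtain

$$(N-1)R\;\mathbf E(S_x\cdot S_y)=\mathbf E\Big[(S_x\wedge S_y)\cdot\sum_{i<j}I_{ij}\,S_i\wedge S_j\Big]. \tag{16}$$

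The current is acyclic. It is therefore a convex combination of simple paths from $x$ to $y$, in which edge $\{i,j\}$ is used with total weight $|I_{ij}|$. Along a path $x=i_0,\dots,i_s=y$,

$$\sum_aS_{i_{a-1}}\wedge S_{i_a}-S_x\wedge S_y=\sum_a(S_{i_{a-1}}-S_x)\wedge(S_{i_a}-S_{i_{a-1}}).$$

The right side has norm at most $n\sum_a|S_{i_a}-S_{i_{a-1}}|^2$. Averaging over the paths gives

$$\sum_{i<j}I_{ij}\,S_i\wedge S_j=S_x\wedge S_y+\eta,\qquad|\eta|\le2nRH.$$

Put $b=|S_x-S_y|^2$. Since $S_x-S_y=\sum_{i<j}I_{ij}(S_i-S_j)$, Cauchy–Schwarz gives $b\le2RH$. Also $S_x\cdot S_y=1-b/2$ and $|S_x\wedge S_y|^2=b-b^2/4$. Substituting in (16) and using Lemma 11, we find

$$|\mathbf Eb-(N-1)R|\le(N-1)R^2\Lambda+R^2\Lambda^2+2\sqrt2\,nR^{3/2}\Lambda^{3/2}.$$

Each of the three terms is at most $\Lambda^2R^{3/2}$, because $R\le1$ and $\Lambda\ge\max(N,8n^2)$. □

## 6 Hardness and the remaining range

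Positive semidefiniteness alone is not enough for Theorem 5. Already at $\alpha=1$, approximating the permanent of a general positive semidefinite matrix is NP-hard [18]. Nor can the lower bound on $\alpha$ simply be dropped.

**Theorem 13** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no fpras for $\operatorname{per}_\alpha A$ that accepts as input every doubly nonnegative $A$ and every rational $\alpha>0$.*

**Proof** Let $B$ be the adjacency matrix of a graph on $m\ge3$ vertices. The matrix $A=I+B/m$ is doubly nonnegative. Take $\alpha=1/(5m^{2m})$.

If the graph is Hamiltonian, then $\operatorname{per}_\alpha A\ge\alpha m^{-m}$. Otherwise every permutation of nonzero weight has at least two cycles, so $\operatorname{per}_\alpha A\le\alpha^2m!\le\alpha m^{-m}/5$. An estimate within a factor 2 distinguishes the two cases. □

We have not determined the complexity for fixed $\alpha<1$. The identity of Lemma 9(ii) still holds there, but the coefficient $\alpha-1$ becomes negative and our bound fails. In particular, the argument does not recover the Ising theorem of [11], which corresponds to $\alpha=1/2$. The natural next question is whether Theorem 5 extends to all $\alpha\ge1/2$.
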